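# Posterior sampling from Poisson distributed tomographic data: a fast and convergent kinetic approach with total variation prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with sampling the posterior distribution of emission tomography, with Poisson likelihood and isotropic total variation prior. We construct a randomized algorithm that returns an image whose law is within ε of the posterior, for any nonnegative system matrix and without an initial guess. Let J be the number of pixels and N the number of detected photons. For list-mode data, and a regularization parameter not exceeding the smallest sensitivity, its expected cost in exact real arithmetic is that of √J projections, up to a power of log((N+J)/ε). No condition number, background level or identifiability assumption is involved. By comparison, the stochastic counterpart of the EM algorithm can require of the order of N iterations. A more general bound covers binned data and all values of the regularization parameter. The algorithm moves the image by inertia, handles the terms of the energy one at a time through random collisions, and reaches the posterior along a logarithmic barrier path.

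**Keywords** Emission tomography · Poisson noise · Total variation · Posterior sampling · Piecewise deterministic Markov process

## 1 Introduction

In emission tomography, the distribution of a tracer is estimated from a limited number of detected photons. At low dose, images that differ visibly may explain the data equally well. A reconstruction should then come with a measure of its uncertainty.

Maxim, Feng, Banjak and Bretin [1] compute the maximum a posteriori (MAP) image under a total variation (TV) prior by alternating EM steps and Poisson denoising. A convergence rate for this type of scheme is given in [2]. The MAP image is only the mode of the posterior distribution, whereas credible intervals require samples from it. The origin ensemble algorithm [3], mentioned in [1] as a Bayesian alternative to EM, was designed with this aim.

We ask how many projections one posterior sample costs for the model of [1]. We look for an answer that does not depend on the conditioning of the system matrix, since this matrix is ill-conditioned or singular in practice. We first fix the model and review the available samplers. We then state the result and recall the tools used in its proof.

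### 1.1 The posterior with Poisson likelihood and TV prior

The image $\lambda\in D=(0,\infty)^J$ is defined on a rectangular grid in two or three dimensions. We are given a nonnegative system matrix $T$, sensitivities $s_j>0$ and integer counts $y_i$. Detectors without counts enter the likelihood only through $s$, so we delete their rows. The remaining rows are assumed nonzero. Let $k_i$ be the number of nonzero entries in row $i$, and let $N=\sum_i y_i\ge1$.

One projection costs about $P=J+\sum_i k_i$ operations. For *list-mode* data, every photon has its own row and all $y_i=1$.

For $\alpha\ge0$, the posterior is the law $\pi\propto e^{-F}$ on $D$, where

$$
F(\lambda)=\langle s,\lambda\rangle-\sum_i y_i\log(T\lambda)_i+\alpha\,TV(\lambda),\qquad TV(\lambda)=\sum_{j=1}^J|(\nabla_d\lambda)_j|. \tag{1}
$$

Here $|\cdot|$ is the Euclidean norm, and $(\nabla_d\lambda)_j$ collects the forward differences at pixel $j$, taken as zero across the border. We call the pixels involved in $(\nabla_d\lambda)_j$ the *cell* of $j$. A cell has at most four pixels, and a pixel lies in at most four cells. The partial derivatives of one term of $TV$ are bounded by 2, and those of $TV$ by 6. We set

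$$\theta=\alpha/s_{\min}.$$

The dual denoising algorithm of [1] is proved to converge, in two dimensions, for $\theta<1/4$.

The distance between two laws is the largest difference between the probabilities they give to an event. Costs are counted in exact real arithmetic. Elementary functions, reduction of a time modulo a period, and uniform, exponential or Gaussian draws have unit cost. The letters $C,c$ without subscript denote positive universal constants that may change from line to line.

### 1.2 Classical sampling algorithms

The stochastic counterpart of EM is data augmentation. It draws the origin of each photon given the image, then the image given the origins. Its slow mixing in tomography is analysed in [4]. Already for two pixels with equal columns and sensitivities, and $\alpha=0$, it is the beta-binomial chain with second eigenvalue $N/(N+2)$ [5]. It then needs of the order of $N$ iterations. For the related mixture models, a non-reversible sampler is proposed in [6], where a gain is established in a scaling limit for the prior.

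Gradient based samplers are also used in tomography [7]. Their usual guarantees involve a Lipschitz constant of $F$ or $\nabla F$, which is infinite here. The bounds of [8] for the Poisson model hold under regularity and large-sample assumptions. General log-concave samplers [9] and interior point samplers [10] do not need smoothness of $F$, but the bounds in these works are at least of order $J^2$ steps. Each step evaluates the whole energy.

Kinetic processes can be faster than diffusions. For a convex energy with Poincaré constant $C_P$, underdamped Langevin and randomized Hamiltonian dynamics relax in a time of order $\sqrt{C_P}$ [11–13]. These processes must be discretized. Event-driven processes [14, 15] can be simulated exactly, one term of the energy at a time. However, the rates obtained in [12] for the bouncy particle and zigzag processes deteriorate with the dimension or with the Hessian.

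### 1.3 The kinetic approach

We prove in Theorem 8 that $\pi$ can be sampled within distance $\varepsilon$ in an expected number of operations at most

$$
C\sqrt J\,\Big(\sum_i k_i\sqrt{y_i}+\theta N+(1+\theta^2)J\Big)\,\log^9\frac{(N+J)(2+\theta)}{\varepsilon}. \tag{2}
$$

This includes initialization and preconditioning. For list-mode data and $\theta\le1$, it is the cost of $\sqrt J$ projections, up to the logarithmic factor. To our knowledge, no earlier bound that is uniform in $T$ uses a number of projections sublinear in $J$ and polylogarithmic in $N$, even for $\alpha=0$.

The construction has three ingredients.

- Each term of the energy receives an auxiliary height, with its own velocity.
- A term acts only through random collisions with its height. We show that the friction caused by these collisions is dominated by the Hessian of the lifted energy. The process therefore keeps the relaxation time $\sqrt{C_P}$, with no time discretization.
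- A barrier $-a\sum_j\log\lambda_j$ is added and then slowly removed. Up to logarithms, halving $a\ge1/J$ takes $\sqrt{aJ}$ steps, each of duration $1/\sqrt a$.

Several of the underlying ideas are known. Termwise epigraph variables and barrier annealing appear in [10], and the annealing schedules follow [16, 17]. Our collision rule belongs to the family of randomized bounces studied in [18, 19]. An auxiliary variable that stores energy between bounces is used in [20]. The test function $v\cdot\nabla\phi$, combined with Bochner's identity, comes from hypocoercivity theory [11, 21]. Our contributions are the lifting that makes termwise collisions compatible with the accelerated rate, and the resulting bound (2).

### 1.4 Log-concave distributions

The Poincaré constant of a law is the least $C_P$ such that $\operatorname{Var}f\le C_P\,E|\nabla f|^2$ for all locally Lipschitz $f$. Consider a law proportional to $e^{-V}$ on a convex domain of $\mathbb R^J$, with $V$ convex. We use the following results.

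- **(F1)** If $V_0$ is $C^2$ with positive definite Hessian and $V-V_0$ is convex, then $\operatorname{Var}f\le E\langle(\nabla^2V_0)^{-1}\nabla f,\nabla f\rangle$ [22].
- **(F2)** $\operatorname{Var}V\le J$ [23].
- **(F3)** If a linear form $p$ is positive on the domain, then $\Pr(p\le tEp)\le Ct$ and $\Pr(p\ge tEp)\le Ce^{-t/C}$ for all $t>0$ [24, 25].
- **(F4)** In dimension one, $C_P$ is at most 12 times the variance [26].

### 1.5 Outline of the paper

Section 2 defines the collision algorithm for a general sum of convex functions and proves its convergence rate. Section 3 applies it to Poisson-TV energies and bounds the cost of its simulation from a warm start. Section 4 produces the warm start and proves (2). The technical lemmas are proved in the appendices.

## 2 Collision algorithm for sums of convex functions

### 2.1 Formulation of the lifted problem

Let $\mathcal B\subset\mathbb R^J$ be a compact box with nonempty interior. On $\mathcal B$, consider

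$$
\tilde\pi(x)\propto\exp\Big(-\zeta_0\cdot x-\sum_{m=1}^MV_m(x)\Big), \tag{3}
$$

where the $V_m$ are convex and smooth near $\mathcal B$. Fix numbers $\kappa_m\ge1$. For $q=(x,h)\in\mathcal B\times\mathbb R^M$, set

$$
\ell_m(q)=V_m(x)-\kappa_mh_m,\qquad \zeta=(\zeta_0,\kappa),\qquad \Psi(q)=\zeta\cdot q+\sum_me^{\ell_m(q)},
$$

and let $\Pi\propto e^{-\Psi}$. In the variables $(x,\ell)$ we have

$$\Psi=\zeta_0\cdot x+\sum_mV_m+\sum_m(e^{\ell_m}-\ell_m).$$

Hence, under $\Pi$, the point $x$ has law $\tilde\pi$, and the $e^{\ell_m}$ are standard exponential variables, independent of each other and of $x$.

Write $g_m=\nabla e^{\ell_m}$ and $n_m=g_m/|g_m|$. Since $\ell_m$ is convex and $|\nabla\ell_m|\ge\kappa_m\ge1$,

$$
\sum_m\frac{g_mg_m^\top}{|g_m|}\preceq\sum_me^{\ell_m}\nabla\ell_m\nabla\ell_m^\top\preceq\nabla^2\Psi. \tag{4}
$$

This inequality is the purpose of the lifting. Its left-hand side will measure the friction due to collisions.

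**Definition 1** Let $0<\gamma\le1$. One *iteration* from $q$ draws a standard Gaussian velocity $v\in\mathbb R^{J+M}$ and an exponential time $\tau$ of mean $1/\gamma$. It returns the position at time $\tau$ of the following process.

- Between collisions, $\dot q=v$ and $\dot v=-\zeta$. When $x_j$ reaches a wall of $\mathcal B$, the component $v_j$ changes sign.
- For each $m$, let $\nu_m=v\cdot n_m$. A collision with mark $\nu'$ occurs with intensity $r_m\,dt\,\mathcal N(d\nu')$, where $\mathcal N$ is the standard normal law. It replaces $v$ by $v^m$, with

$$
r_m=|g_m|(\nu_m-\nu')_+,\qquad v^m=v+(\nu'-\nu_m)n_m .
$$

We denote by $Q$ the transition operator of one iteration.

### 2.2 Proof of convergence for the collision algorithm

Let $\mathbb E$ denote expectation when $q\sim\Pi$ and $v,\nu'$ are standard Gaussian, all three being independent. Let $\|\cdot\|$ be the corresponding $L^2$ norm. Given $q$, the pair $(v,v^m)$ is exchangeable. For a function $u(q,v)$, write $u^m=u(q,v^m)$. We also set

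$$A(\nu)=\int(\nu'-\nu)_+^2\,\mathcal N(d\nu').$$

This function has Gaussian mean 1 and satisfies $|A'(\nu)|\le2(1+|\nu|)$.

Reflecting $\mathcal B$ across its walls gives a flat torus $\mathbb T$. Let $\mathcal W$ be the set of smooth compactly supported functions on $\mathbb T\times\mathbb R^M$ that are invariant under these reflections. Their normal derivatives vanish on the walls. The next two lemmas are proved in Appendices A and B.

**Lemma 1** *Let $f(q,v)$ be bounded and measurable, and let $u(q,v)$ be its expected value at time $\tau$ for the process started at $(q,v)$.*

*(i) For almost every starting point, there are almost surely finitely many collisions before $\tau$. Moreover $\mathbb Eu=\mathbb Ef$.*

*(ii) With $\mathcal D=\sum_m\mathbb E[r_m(u-u^m)^2]$, we have $\|f\|^2-\|u\|^2=\|u-f\|^2+\mathcal D/\gamma$.*

*(iii) For all $\phi\in\mathcal W$,*

$$
\gamma\,\mathbb E[(u-f)\,v\cdot\nabla\phi]=-\mathbb E[u\,(v\cdot\nabla^2\phi\,v-\zeta\cdot\nabla\phi)]+\sum_m\mathbb E[u\,A(\nu_m)\,g_m\cdot\nabla\phi].
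$$

By (i), $Q$ preserves $\Pi$. If the initial position has density at most $C$ with respect to $\Pi$, so has the final one. In that case, since $\tau$ is exponential, every nonnegative function $\chi$ satisfies

$$
E\int_0^\tau\chi(q_t,v_t)\,dt=\gamma^{-1}E\chi(q_\tau,v_\tau)\le C\gamma^{-1}\,\mathbb E\chi. \tag{5}
$$

**Lemma 2** *Let $C_P$ be the Poincaré constant of $\Pi$. For $\phi\in\mathcal W$, the function $\psi=-\Delta\phi+\nabla\Psi\cdot\nabla\phi$ satisfies*

$$
\|\psi\|^2=\mathbb E|\nabla^2\phi|_{HS}^2+\mathbb E[\nabla\phi\cdot\nabla^2\Psi\,\nabla\phi],\qquad \mathbb E|\nabla\phi|^2\le C_P\|\psi\|^2.
$$

*These functions $\psi$ are dense among the functions of mean zero in $L^2(\Pi)$.*

**Theorem 3** *For $0<\gamma\le1$ and every $f\in L^2(\Pi)$ of mean zero,*

$$
\|Qf\|^2\le\Big(1-\frac{c}{1+\gamma^2C_P}\Big)\|f\|^2.
$$

*Proof* By density we may assume that $f$ is bounded. Take $u$ as in Lemma 1 and $\phi,\psi$ as in Lemma 2. Since $f$ depends only on $q$, it is orthogonal to $v\cdot\nabla^2\phi\,v-\Delta\phi$. Using $\nabla\Psi=\zeta+\sum_mg_m$, we rewrite Lemma 1(iii) as

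$$
\mathbb E[f\psi]=\mathbb E[(u-f)Y]-Z,
$$

where

$$
Y=\gamma\,v\cdot\nabla\phi+(v\cdot\nabla^2\phi\,v-\Delta\phi)-\psi,\qquad Z=\sum_m\mathbb E[u\,(A(\nu_m)-1)\,g_m\cdot\nabla\phi].
$$

The three terms of $Y$ are Hermite polynomials in $v$ of degrees 1, 2 and 0, so they are orthogonal. Lemma 2 gives

$$
\|Y\|^2=\gamma^2\mathbb E|\nabla\phi|^2+2\mathbb E|\nabla^2\phi|_{HS}^2+\|\psi\|^2\le(\gamma^2C_P+3)\|\psi\|^2.
$$

In $Z$ we may replace the constant 1 by $A(\nu')$. Exchangeability then gives

$$
Z=\tfrac12\sum_m\mathbb E\big[(u-u^m)(A(\nu_m)-A(\nu'))\,g_m\cdot\nabla\phi\big].
$$

It also gives $\sum_m\mathbb E[|g_m||\nu_m-\nu'|(u-u^m)^2]=2\mathcal D$. By the Cauchy–Schwarz inequality,

$$
Z^2\le\frac{\mathcal D}{2}\sum_m\mathbb E\left[\frac{(A(\nu_m)-A(\nu'))^2}{|\nu_m-\nu'|}\,\frac{(g_m\cdot\nabla\phi)^2}{|g_m|}\right].
$$

Given $q$, the mean of the first fraction is a finite universal constant, because of the bound on $A'$. Thus (4) and Lemma 2 yield $Z^2\le C\mathcal D\|\psi\|^2$.

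We now let $\psi$ tend to $f$. With $\gamma\le1$ and Lemma 1(ii), we obtain

$$
\|f\|^2\le C(1+\gamma^2C_P)\big(\|u-f\|^2+\mathcal D/\gamma\big)=C(1+\gamma^2C_P)\big(\|f\|^2-\|u\|^2\big).
$$

Finally, $Qf$ is the average of $u$ over $v$, so $\|Qf\|\le\|u\|$. □

## 3 Application to Poisson-TV energies

### 3.1 Splitting and scaling of the energy

The path to the posterior will consist of laws $\pi_V\propto e^{-V}$ on $D$, with

$$
V(\lambda)=b\big(\langle s,\lambda\rangle+\alpha'TV(\lambda)\big)-\beta\sum_iy_i\log(T\lambda)_i-a\sum_j\log\lambda_j. \tag{6}
$$

Here $b>0$, $0\le\alpha'\le\alpha$, $0\le\beta\le1$ and $0<a\le1$. Expectations under $\pi_V$ are written $E_V$. The first term of (6) is homogeneous of degree one. In polar coordinates it has a Gamma law of shape $\beta N+(a+1)J$, so

$$
b\,E_V\langle s,\lambda\rangle\le\beta N+2J. \tag{7}
$$

Write the logarithmic terms of (6) as $-w_m\log p_m(\lambda)$, omitting those of weight zero. Thus $(w_m,p_m)$ is either $(\beta y_i,(T\lambda)_i)$ or $(a,\lambda_j)$. By (F1),

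$$
\operatorname{Var}_V(\log p_m)\le1/w_m. \tag{8}
$$

Fix a large universal constant $K$, specified in the proof of Theorem 8. Fix also an accuracy parameter $L\ge C_0\log((N+J)(2+\theta))$, with $C_0$ a sufficiently large universal constant.

**Definition 2** A law is *warm* for $V$ if it is within distance $e^{-L}$ of a law whose density with respect to $\pi_V$ is at most 4. A *calibration* for $V$ consists of positive numbers $\hat\lambda_j$ and $\hat p_m$ such that

$$
\frac1K\le\frac{\hat\lambda_j}{E_V\lambda_j}\le K,\qquad \frac1K\le\frac{\hat p_m}{E_Vp_m}\le K,\qquad |\log\hat p_m-E_V\log p_m|\le\frac K{\sqrt{w_m}}.
$$

Given a calibration, we use the variables $x_j=\lambda_j/\hat\lambda_j$. For a large universal constant $C_1$, we set

$$
\delta=e^{-3L},\qquad R=C_1L,\qquad\mathcal B=[\delta,R]^J,\qquad\gamma=\frac{\sqrt{a+1/J}}{R}.
$$

We now define the terms of (3). Each comes with an envelope $\Lambda_m\ge|\nabla\ell_m|$.

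*Logarithmic terms.* The quantity $\xi_m=p_m(\lambda)/p_m(\hat\lambda)$ is a convex combination of the $x_j$. With $\hat\xi_m=\hat p_m/p_m(\hat\lambda)\in[K^{-2},K^2]$, let

$$
V_m=w_m\Big(\frac{\xi_m}{\hat\xi_m}-\log\xi_m\Big),\qquad\kappa_m=1+\sqrt{w_m},\qquad\Lambda_m=\kappa_m\Big(1+\frac1{\xi_m}\Big)+w_m\Big|\frac1{\hat\xi_m}-\frac1{\xi_m}\Big|.
$$

*TV terms.* For the term $m$ attached to the cell of $j$, let

$$
V_m=\sqrt{(b\alpha')^2|(\nabla_d\lambda)_j|^2+\delta^2},\qquad\kappa_m=1+2b\alpha'\sum_{l\in\text{cell of }j}\hat\lambda_l,\qquad\Lambda_m=2\kappa_m.
$$

*Linear term.* Let $\zeta_0\cdot x=b\langle s,\lambda\rangle-\sum w_m\xi_m/\hat\xi_m$, where the sum runs over the logarithmic terms.

Up to an additive constant, the energy in (3) then differs from $V$ by at most $J\delta$. Let $d_m\ge1$ be the number of pixels involved in term $m$, and let $S=\sum_md_m\kappa_m$. The following lemma is proved in Appendix C.

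**Lemma 4** *For an energy (6) and a calibration, the following properties hold.*

*(i) The laws $\tilde\pi$ and $\pi_V$, written in the same variables, are within distance $Ce^{-L}$. On $\mathcal B$, the ratio of their densities lies in $[1/2,2]$.*

*(ii) The Poincaré constant of $\Pi$ satisfies $\gamma^2C_P\le C$.*

*(iii) $\mathbb E\Lambda_m\le CL\kappa_m$ for every $m$.*

*(iv) $\|\zeta\|_1\le C(1+\theta)(N+J)$ and $S\le C\big(\sum_ik_i\sqrt{y_i}+\theta N+(1+\theta)J\big)$. If $\beta=0$, then $S\le C(1+\theta)J$.*

### 3.2 Numerical implementation

Between collisions the coordinates move independently. Each has constant acceleration, and a pixel moving between two walls has an explicit periodic motion. We store each position and velocity with the time of its last access. Any coordinate can then be brought up to date in $O(1)$ operations. Evaluating $r_m$ or performing a collision of type $m$ costs $O(d_m)$.

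Collision times are generated by thinning. Let $B=C_2L$, with $C_2$ a large universal constant. Each term $m$ divides time into consecutive *windows*, as follows.

1. At the start of a window, evaluate $\bar\Lambda=\Lambda_m(x)$. The window has length $1/(4B\bar\Lambda)$.
2. Within the window, generate candidate times at the constant Poisson rate $2B^2\bar\Lambda$.
3. At each candidate time, draw $\nu'$ and perform the collision with probability $\min\{1,r_m/(2B^2\bar\Lambda)\}$.

The next event of each term is kept in a priority queue. A collision does not require rescheduling any other term.

An *update* takes an image $\lambda$ and forms $x$. If $x\notin\mathcal B$, it returns the image unchanged. Otherwise it draws $h$ from its conditional law under $\Pi$, simulates $\lceil C_3L\rceil$ iterations, and returns the resulting image. Here $C_3$ is a large universal constant.

We say that a procedure *samples a law with error $\epsilon$ and cost $\mathcal C$* if there is a random variable with that law, and an event of probability at least $1-\epsilon$, with two properties. On this event the output equals the variable. The expectation of the number of operations, restricted to this event, is at most $\mathcal C$. Errors and costs add when such procedures are composed.

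**Theorem 5** *Let $V$ be of the form (6), with a calibration. If the law of the input is warm for $V$, one update samples $\pi_V$ with error $Ce^{-L}$ and cost*

$$
\frac{CL^6S}{\sqrt{a+1/J}}.
$$

*Proof* By Lemma 4(i), at the price of an error $Ce^{-L}$, we may assume that the initial point $q$ has density at most $C$ with respect to $\Pi$. Theorem 3 and Lemma 4(ii) show that after $\lceil C_3L\rceil$ exact iterations its law is within $e^{-L}$ of $\Pi$. Estimate (5) applies to each of these iterations. It remains to compare one exact iteration with its simulation, and to count operations.

*The envelopes vary slowly.* Suppose that all pixel velocities are bounded by $B$. Consider a window of a logarithmic term, starting at the value $\xi$, and drop the index $m$. During the window,

$$|\xi_t-\xi|\le\frac1{4\bar\Lambda}\le\frac{\xi}{4\kappa},\qquad\text{so}\qquad\Big|\frac1{\xi_t}-\frac1\xi\Big|\le\frac1{3\kappa\xi}.$$

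Since $\kappa+w\le\kappa^2$, the envelope changes by at most $(\kappa+w)/(3\kappa\xi)\le\bar\Lambda/3$. Hence

$$
\tfrac23\bar\Lambda\le\Lambda_m(x_t)\le\tfrac43\bar\Lambda. \tag{9}
$$

This also holds for TV terms, whose envelopes are constant.

*The simulation is exact with high probability.* Recall that $r_m=e^{\ell_m}|\nabla\ell_m|(\nu_m-\nu')_+$. Under (9), we have $r_m\le2B^2\bar\Lambda$ whenever $e^{\ell_m}\le B$ and $|\nu_m-\nu'|\le B$. Construct the exact and simulated processes from the same Poisson random measures. They agree until one of two failures occurs in the exact process: a pixel speed exceeds $B$, or a collision violates one of these two inequalities.

A speed $|v_j|$ can exceed $B$ in only three ways. It may start above $B-1$, a collision may leave it above $B-1$, or it may spend a time at least $1/|\zeta_j|$ above $B-1$. By (5) and Markov's inequality, the probability of a failure is therefore at most

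$$
C\Pr(|v|_\infty>B-1)+\frac C\gamma\Big(\sum_{j\le J}|\zeta_j|\Pr(|v_j|>B-1)+\sum_m\mathbb E[r_m\mathbf 1_{\mathcal E_m}]\Big),
$$

where

$$\mathcal E_m=\{e^{\ell_m}>B\}\cup\{|\nu_m-\nu'|>B\}\cup\{|v^m|_\infty>B-1\}.$$

Under $\mathbb E$, the variable $e^{\ell_m}$ is standard exponential, and $v$ and $v^m$ are standard Gaussian. The quantities $J+M$, $1/\gamma$, $\|\zeta\|_1$ and $\sup_{\mathcal B}\Lambda_m$ are all at most $e^{CL}$. By the Cauchy–Schwarz inequality, the failure probability is at most $e^{CL-B/2}$. For large $C_2$, its sum over all iterations is at most $e^{-L}$.

*Cost.* Before a failure, (9) bounds the number of windows of term $m$ by $1+6B\int_0^\tau\Lambda_m\,dt$, and its candidate rate by $3B^2\Lambda_m$. By (5) and Lemma 4(iii), this term produces on average at most $CL^3\kappa_m/\gamma$ events. Each costs $O(d_m+L)$, including the queue operations. One iteration thus costs $CL^4S/\gamma$, which also covers drawing the velocities. We conclude by multiplying by the number of iterations and inserting the value of $\gamma$. □

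## 4 Sampling the posterior without an initial guess

### 4.1 A barrier path

We join a product law to $\pi$ by three segments of energies $V_t$, $t\in[0,1]$. Their parameters in (6) are given in the table, together with a function $\sigma(t)$.

| Segment | $b$ | $\alpha'$ | $\beta$ | $a$ | $\sigma(t)$ |
|---|---|---|---|---|---|
| 1. Add the prior | $1/(1+N)$ | $t\alpha$ | $0$ | $1$ | $15\,\theta\sqrt J$ |
| 2. Add the data | $(1+Nt)/(1+N)$ | $\alpha$ | $t$ | $1$ | $3\sqrt J/(t+1/N)$ |
| 3. Remove the barrier | $1$ | $\alpha$ | $1$ | $1-t$ | $\sqrt{J/(1-t)}$ |

At the start, the pixels are independent Gamma variables of shape 2. Each segment ends where the next begins, and the last one ends at $\pi$. On each segment $V_t$ is affine in $t$. We write $\dot V$ for its derivative and $\pi_t$ for $\pi_{V_t}$.

**Lemma 6** *On each segment, $\operatorname{Var}_{\pi_t}\dot V\le\sigma(t)^2$ for $0<t<1$.*

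The proof is given in Appendix D. For an event $\mathcal E$, the derivative of $\pi_t(\mathcal E)$ is $-\operatorname{Cov}(\mathbf 1_{\mathcal E},\dot V)$. The distance between $\pi_t$ and $\pi_{t'}$ is therefore at most $\int_t^{t'}\sigma$. In particular, the intervals $[0,e^{-4L}]$ and $[1-e^{-4L},1]$ can each be skipped with error at most $e^{-L}$. On the rest of the segment we use the grid

$$
t_0=e^{-4L},\qquad t_{n+1}=\min\Big\{t_n+\frac{\eta(t_n)}L,\ 1-e^{-4L}\Big\},\qquad\eta(t)=\tfrac12\min\Big\{t,\ 1-t,\ \frac1{\sigma(t)}\Big\}.
$$

**Lemma 7** *The law $\pi_{t_n}$ is warm for $V_{t_{n+1}}$. The sum of $(a+1/J)^{-1/2}$ over the grid is at most $CL^2(1+\theta)\sqrt J$ on segment 1, and at most $CL^2\sqrt J$ on segments 2 and 3.*

*Proof* Let $\eta=\eta(t_n)$, and let $U$ be $\dot V$ centred under $\pi_{t_n}$. On $[t_n-\eta,t_n+\eta]$ we have $\sigma\le2\sigma(t_n)\le1/\eta$. The second derivative of $\log\int e^{-V_t}$ is the variance of $\dot V$, so Lemma 6 gives

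$$
\log E_{\pi_{t_n}}e^{zU}\le\frac{z^2}{2\eta^2}\qquad(|z|\le\eta).
$$

It follows that $U\le(L+1/2)/\eta$, except with probability $e^{-L}$. On this event, with $z=t_{n+1}-t_n\le\eta/L$,

$$
\frac{\pi_{t_n}}{\pi_{t_{n+1}}}=e^{zU}E_{\pi_{t_n}}e^{-zU}\le\exp\Big(1+\frac1{2L}+\frac1{2L^2}\Big).
$$

For $L\ge10$, conditioning on the event gives a density at most 4. This proves the first claim.

On $[t_n,t_{n+1}]$ we have $\eta(t)\le2\eta(t_n)$, and $a$ changes by a factor at most 2. Every step except the last thus contributes at least $1/(2L)$ to $\int dt/\eta(t)$. The required sum is at most

$$
C\sqrt J+CL\int_{e^{-4L}}^{1-e^{-4L}}\Big(\frac1t+\frac1{1-t}+\sigma(t)\Big)\frac{dt}{\sqrt{a+1/J}}.
$$

The first two terms of the integral contribute at most $CL\sqrt J$. The third contributes at most $15\theta\sqrt J$ on segment 1 and $3\sqrt J\log(N+1)$ on segment 2. On segment 3 its integrand is at most $\sqrt J/(1-t)$, so it contributes at most $4L\sqrt J$. □

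### 4.2 The complete algorithm

The algorithm maintains two groups of images. The size of each group is the least odd integer that is at least $7L$. All images are first drawn independently from the initial product law. To pass from $t_n$ to $t_{n+1}$, it performs two steps.

- Take for $\hat\lambda_j$ and $\hat p_m$ the medians of $\lambda_j$ and $p_m(\lambda)$ over the second group. With these numbers, apply one update for $V_{t_{n+1}}$ independently to every image of the first group.
- Repeat with the roles of the two groups exchanged.

At the end of segment 3, it returns the first image.

**Theorem 8** *Let $T,s,y$ be as in Section 1.1, let $\alpha\ge0$ and $0<\varepsilon<1/2$, and take $L=C\log((N+J)(2+\theta)/\varepsilon)$ with $C$ sufficiently large. The algorithm above, stopped if it exceeds the budget given in the proof, returns an image whose law is within distance $\varepsilon$ of the posterior $\pi$. Its expected number of operations is at most*

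$$
CL^9\sqrt J\,\Big(\sum_ik_i\sqrt{y_i}+\theta N+(1+\theta^2)J\Big).
$$

*In particular, for list-mode data and $\alpha\le s_{\min}$, it is at most $CL^9\sqrt J\,P$.*

*Proof* Let $V=V_{t_{n+1}}$, and suppose first that all images are independent with law exactly $\pi_{t_n}$.

The conditions of Definition 2 confine each calibration number to an interval. By (F3), (8) and Chebyshev's inequality, the corresponding quantity $\lambda_j$ or $p_m$ misses its interval with $\pi_V$-probability at most $C/K$. We fix $K$ so that this probability is at most $1/10$ under every warm law. By Lemma 7 and Hoeffding's inequality, each median misses its interval with probability at most $e^{-2L}$. There are at most $N+2J\le e^L$ medians, so they form a calibration except with probability $e^{-L}$.

Condition on the second group. The images of the first group are still independent and warm for $V$. When the medians form a calibration, Theorem 5 couples the updated images with independent exact samples of $\pi_V$. Otherwise we couple them with fresh exact samples. In both cases the conditional law of these exact samples is the same, so they are independent of the second group.

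The law $\pi_V$ is itself warm for $V$, so the same argument applies after exchanging the groups. One grid step therefore samples the product of copies of $\pi_{t_{n+1}}$ with error $CLe^{-L}$ and cost $CL^7S/\sqrt{a+1/J}$. The cost of the medians is smaller.

We compose these steps and add the errors of the skipped intervals. By Lemma 7, the total error is at most $CL^3(1+\theta)\sqrt J\,e^{-L}\le\varepsilon/2$. By Lemmas 4(iv) and 7, the total cost is at most a number $\mathcal C$ of the form stated in the theorem. Segment 1 accounts for the term in $\theta^2$.

Finally, stop the algorithm and return an arbitrary image if it exceeds $2\mathcal C/\varepsilon$ operations. By Markov's inequality, this adds at most $\varepsilon/2$ to the error. The expected number of operations is then at most $\mathcal C+(\varepsilon/2)(2\mathcal C/\varepsilon)=2\mathcal C$. For list-mode data, $\sum_ik_i\sqrt{y_i}$, $N$ and $J$ are all at most $P$, which gives the last claim. □

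**Remark 1** No relation between $s$ and $T$ was used. Take $\alpha=0$, $s=\mathbf 1$, and let $t_{ij}$ be the density of a known component $j$ at observation $i$. Then $\lambda/\sum_j\lambda_j$ follows the posterior of the mixture weights under a uniform prior. For $N$ observations, Theorem 8 samples it in $CL^9NJ^{3/2}$ expected operations, whatever the overlap between the components.

## 5 Discussions

The entries of $T$ disappear from the bound because they are nonnegative. Once each pixel is scaled by its typical value, every normalized projection $\xi_m$ is a convex combination of the scaled pixels. It cannot move faster than they do, and by log-concavity it is rarely close to zero. No lower bound on the projections is needed.

The non-differentiability of TV has little effect. The smoothing parameter $\delta$ is polynomially small, and the collision rates involve only first derivatives. The large Hessian of the smoothed prior enters (4) with the favourable sign.

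The factor $\sqrt J$ comes from the length of the path and from the weak confinement of the final law. If the prior includes a factor $\prod_j\lambda_j^a$ with fixed $a\in(0,1]$, the second cause disappears. For list-mode data and $\theta\le1$, Theorem 5 then shows that once a calibration and a first sample are available, each further sample costs a polylogarithmic number of projections.

The result has limitations. The algorithm needs access to individual rows of $T$, and a black-box projector is not sufficient. Its events are processed sequentially, and rounding errors are not analysed. The constants and the exponent 9 have not been optimized, and we report no numerical comparison. We do not know whether the exponent $1/2$ of $J$ is optimal.

## 6 Conclusions

We have bounded the cost of sampling the Poisson-TV posterior, uniformly over nonnegative system matrices and including initialization. For list-mode data and $\alpha\le s_{\min}$, one sample costs $\sqrt J$ projections up to logarithmic factors, and the number of photons affects this count only through a logarithm. The main tool is a collision process that handles one convex term at a time and retains the accelerated relaxation time of Hamiltonian dynamics. Theorem 3 applies to any finite sum of smooth convex terms on a box, and may be useful for other inverse problems.

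## Appendix A: Proof of Lemma 1

Let $\Phi_t$ be the flow between collisions, acting on $z=(q,v)$. A coordinate at rest on a wall and pushed against it is left at rest; this concerns a null set of states. The flow preserves Lebesgue measure. Denote by $X$ the derivative along it.

Until (i) is proved, we kill the process if collisions accumulate, and give $f$ the value zero afterwards. Let $\bar r=\sum_m\int r_m\,d\mathcal N$ be the total rate. It is locally bounded and has finite moments of all orders under $\mathbb E$. Conditioning on the first event gives

$$
u(z)=\int_0^\infty e^{-\gamma t-\int_0^t\bar r(\Phi_{t'}z)\,dt'}\Big(\gamma f+\sum_m\int r_mu^m\,d\mathcal N\Big)(\Phi_tz)\,dt.
$$

Thus the bounded function $u$ is absolutely continuous along the flow, and

$$
\gamma(u-f)=Xu+\sum_m\int r_m(u^m-u)\,d\mathcal N. \tag{A1}
$$

Let $\varrho\propto e^{-\Psi-|v|^2/2}$ be the density of $(q,v)$. It satisfies $X\varrho=-\sum_m(v\cdot g_m)\varrho$. Let $\chi$ be one of the functions $1$, $u$ or $v\cdot\nabla\phi$. Both $\varrho$ and $v\cdot\nabla\phi$ are unchanged by reflections at the walls. Hence $u\chi\varrho$ is absolutely continuous along the flow.

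This product and its derivative are integrable. Since the flow preserves Lebesgue measure, the derivative has integral zero:

$$
\mathbb E[\chi Xu]=-\mathbb E[uX\chi]+\sum_m\mathbb E[u\chi\,v\cdot g_m].
$$

As $\nu'$ is centred and $(v,v^m)$ is exchangeable,

$$
\mathbb E[u\chi\,v\cdot g_m]=\mathbb E[u\chi|g_m|(\nu_m-\nu')]=\mathbb E[r_m(u\chi-u^m\chi^m)].
$$

Multiplying (A1) by $\chi$ and averaging, we obtain

$$
\gamma\,\mathbb E[(u-f)\chi]=-\mathbb E[uX\chi]+\sum_m\mathbb E[r_mu^m(\chi-\chi^m)]. \tag{A2}
$$

With $\chi=1$ this reads $\mathbb Eu=\mathbb Ef$. Taking also $f=1$ shows that killing before $\tau$ has probability zero. This proves (i).

With $\chi=u$, add (A2) to the average of (A1) multiplied by $u$. The terms containing $Xu$ cancel, leaving $2\gamma\,\mathbb E[(u-f)u]=-\mathcal D$. This is (ii).

With $\chi=v\cdot\nabla\phi$, we have

$$X\chi=v\cdot\nabla^2\phi\,v-\zeta\cdot\nabla\phi,\qquad r_m(\chi-\chi^m)=(\nu_m-\nu')_+^2\,g_m\cdot\nabla\phi.$$

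Exchanging $v$ and $v^m$ in the last term of (A2) and integrating over $\nu'$ gives (iii). □

## Appendix B: Proof of Lemma 2

The first formula is Bochner's identity, obtained by integrating by parts twice. On a wall $\{x_j=\text{const}\}$, the boundary terms are multiples of $\partial_j\phi$ and of $\nabla\phi\cdot\nabla\partial_j\phi$. Both vanish, since $\partial_j\phi$ and its tangential derivatives vanish there. The second formula follows from

$$
\mathbb E|\nabla\phi|^2=\mathbb E[\psi(\phi-\mathbb E\phi)]\le\|\psi\|\,(C_P\,\mathbb E|\nabla\phi|^2)^{1/2}.
$$

For the density, let $f\in L^2(\Pi)$ be orthogonal to all the functions $\psi$. Extend $f$ and $\Psi$ to $\mathbb T\times\mathbb R^M$ by reflection; the extension of $\Psi$ is locally Lipschitz. By symmetrizing test functions, we get

$$\Delta(fe^{-\Psi})=-\operatorname{div}(fe^{-\Psi}\nabla\Psi)$$

in the sense of distributions. The right-hand side belongs to $H^{-1}_{loc}$. Hence $f\in H^1_{loc}$ and $\operatorname{div}(e^{-\Psi}\nabla f)=0$. Testing with $\chi^2f$, for a smooth cutoff $\chi$, gives

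$$
\int\chi^2|\nabla f|^2e^{-\Psi}\le4\int f^2|\nabla\chi|^2e^{-\Psi}.
$$

Let $\chi$ increase to 1 with $\sup|\nabla\chi|\to0$. We conclude that $f$ is constant. □

## Appendix C: Proof of Lemma 4

(i) By (F3) and the calibration,

$$\pi_V(x\notin\mathcal B)\le CJ\big(K\delta+e^{-R/(CK)}\big)\le e^{-L}.$$

On $\mathcal B$, the two energies differ by at most $J\delta\le e^{-L}$, up to a constant. Both claims follow.

(ii) Let $H(x)$ be the Hessian of the sum of the logarithmic terms, plus $(JR^2)^{-1}\mathrm{Id}$. The barrier gives $H\succeq\gamma^2\mathrm{Id}$. Apply (F1) to $\tilde\pi$ multiplied by $e^{-|x|^2/(2JR^2)}$. This factor lies between $e^{-1/2}$ and 1 on $\mathcal B$, so

$$
\operatorname{Var}_{\tilde\pi}f\le\sqrt e\;E_{\tilde\pi}\langle H^{-1}\nabla f,\nabla f\rangle. \tag{C1}
$$

For a logarithmic term,

$$
\kappa_m^{-2}\nabla V_m\nabla V_m^\top=\frac{w_m}{\kappa_m^2}\Big(\frac{\xi_m}{\hat\xi_m}-1\Big)^2\nabla^2V_m\preceq CR^2\,\nabla^2V_m.
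$$

For a TV term, $|\nabla V_m|\le\kappa_m$. Each pixel lies in at most four cells, so the sum of the corresponding matrices is at most $4\,\mathrm{Id}$.

Let $W$ be the $J\times(J+M)$ matrix formed by $\mathrm{Id}$ and the columns $\nabla V_m/\kappa_m$. Since $R^2\le2/\gamma^2$, we have shown that $WW^\top\preceq C\gamma^{-2}H$. Equivalently, $W^\top H^{-1}W\preceq C\gamma^{-2}\mathrm{Id}$.

Now write a function $f(x,h)$ in the independent variables $(x,\ell)$, using $h_m=(V_m-\ell_m)/\kappa_m$. Its gradient in $x$ becomes $W\nabla f$, and its derivative in $\ell_m$ is $-\partial_{h_m}f/\kappa_m$. By (F4), each $\ell_m$ has a Poincaré constant bounded by a universal number. Tensorization of the variance and (C1) give $\operatorname{Var}_\Pi f\le C\gamma^{-2}\,\mathbb E|\nabla f|^2$.

(iii) The claim is immediate for TV terms. Consider a logarithmic term and drop its index. We have $E_V\xi\ge1/K$, and $\xi\ge\delta$ on $\mathcal B$. By (i) and (F3),

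$$
\mathbb E\,\xi^{-1}\le C\Big(1+\int_\delta^1\frac{dt}t\Big)\le CL.
$$

This settles the case $w\le2$.

If $w>2$, the law proportional to $\xi^{-2}\pi_V$ is log-concave. Write $E'$ for its expectation. By (F3), $E'\xi^3\le C(E'\xi^2)^{3/2}$, and therefore

$$
\frac1K\le E_V\xi=\frac{E'\xi^3}{E'\xi^2}\le C(E'\xi^2)^{1/2}=C(E_V\xi^{-2})^{-1/2}.
$$

Thus $E_V\xi^{-2}\le C$. By (8) and the calibration, $E_V\log^2(\xi/\hat\xi)\le C/w$. We also have

$$|\hat\xi^{-1}-\xi^{-1}|\le|\log(\xi/\hat\xi)|\,(\hat\xi^{-1}+\xi^{-1}).$$

The Cauchy–Schwarz inequality and (i) give $w\,\mathbb E|\hat\xi^{-1}-\xi^{-1}|\le C\sqrt w$, as required.

(iv) By (7), $b\langle s,\hat\lambda\rangle\le K(\beta N+2J)$. The sum of $\kappa_m$ over the TV terms is therefore at most $J+8K\theta(\beta N+2J)$. A barrier term has $d_m=1$ and $\kappa_m\le2$. A detector term is present only if $\beta>0$, and has $d_m=k_i$ and $\kappa_m\le2\sqrt{y_i}$. Finally,

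$$\|\zeta_0\|_1\le b\langle s,\hat\lambda\rangle+K^2\sum w_m\le C(N+J).$$

The stated bounds follow by summation. □

## Appendix D: Proof of Lemma 6

Applying (F1) with the barrier as $V_0$ gives

$$
\operatorname{Var}f\le\frac1a\,E\sum_j\lambda_j^2(\partial_jf)^2. \tag{D1}
$$

*Segment 1.* Here $\dot V=b\alpha\,TV$. Integration by parts against the vector field $\lambda^2=(\lambda_j^2)_j$ gives

$$
3\sum_jE\lambda_j=b\sum_js_jE\lambda_j^2+b\alpha'E\langle\nabla TV(\lambda),\lambda^2\rangle.
$$

The last scalar product is almost everywhere a sum of terms $(\nabla_d\lambda)_j\cdot(\nabla_d\lambda^2)_j/|(\nabla_d\lambda)_j|$. These are nonnegative, because $\lambda_l-\lambda_j$ and $\lambda_l^2-\lambda_j^2$ have the same sign. With (7), we obtain $\sum_jE\lambda_j^2\le6J/(bs_{\min})^2$. Since $|\partial_jTV|\le6$, inequality (D1) yields $\operatorname{Var}\dot V\le216\,\theta^2J\le\sigma^2$.

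*Segment 2.* Let $\Gamma=N^{-1}\sum_iy_i\log(T\lambda)_i$. The choice of $b$ gives

$$
(t+1/N)\,\dot V=V_t+\sum_j\log\lambda_j-\Gamma.
$$

The first two terms each have variance at most $J$, by (F2) and (D1). The numbers $\lambda_j\partial_j\Gamma$ are nonnegative and sum to 1, so $\operatorname{Var}\Gamma\le1$ by (D1). The standard deviation of the right-hand side is thus at most $3\sqrt J$.

*Segment 3.* Here $\dot V=\sum_j\log\lambda_j$, and (D1) gives $\operatorname{Var}\dot V\le J/a$. □
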